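# Nonlinear Stepsize Control and Second-Order Critical Points: the Sharp Range of the Gradient Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toint's nonlinear stepsize control algorithm, with radius $\delta^\alpha\|\nabla f\|^\beta$, is known to have only first-order critical limit points. It is shown that, with the radius and its update unchanged, all limit points of its trust-region version are second-order critical when $\frac23\le\beta<1$. This assumes that $f$ is bounded below with a bounded Lipschitz continuous Hessian, that the model uses this Hessian, that the steps exploit negative curvature, and that no iterate is exactly critical. For every other $\beta\in[0,1]$, a $C^\infty$ example is given in which a saddle point is a limit point. The theory also covers Hölder continuous Hessians, and rules for enlarging $\delta$ that restore the conclusion outside this range.

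**Keywords:** nonlinear optimization, trust regions, global convergence, second-order critical points.

## 1 Introduction

Algorithms for nonconvex minimization are commonly made globally convergent by limiting their steps, either by a trust region or by a regularization term. Toint (2013) showed that many of them can be analyzed together by comparing the step with a generalized radius $\delta^\alpha\chi^\beta$, where $\delta$ is an adaptive parameter and $\chi$ is a first-order criticality measure, typically the gradient norm. The classical trust-region method has $\beta=0$, cubic regularization has $\beta=\frac12$, and the method of Fan and Yuan (2001) has $\beta=1$. His main result (Theorem 3.5) is that all limit points of the iterates are first-order critical, and he asked whether the approach extends to second-order critical points.

The first-order theory has since been extended to growing model Hessians and supplemented by complexity bounds (Grapiglia, Yuan and Yuan, 2015; see also Diouane, Habiboullah and Orban, 2024). At second order, the case $\beta=0$ is classical. With suitable steps and bounded iterates, some limit point is second-order critical. The same is not guaranteed for all limit points, but it is if very successful iterations enlarge the radius geometrically (Shultz, Schnabel and Byrd, 1985; Conn, Gould and Toint, 2000, Section 6.6). Cubic regularization is covered by Cartis, Gould and Toint (2011). Grapiglia, Yuan and Yuan (2016) gave second-order complexity bounds for nonlinear stepsize control, which concern the first iterate meeting a tolerance rather than all limit points.

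For trust regions with $\beta>0$, the difficulty is that the radius vanishes near a saddle point. The established remedy is to put the leftmost eigenvalue of the Hessian into the radius, as in Curtis, Lubberts and Robinson (2018). The closest work to ours is that of Rieussec and Bastin (2026a), who obtain second-order convergence for several radius rules in this way. They point out that the unmodified rule with $\beta=1$ may halt at an exact saddle point, and they also study convergence to saddle points under such rules numerically (Rieussec and Bastin, 2026b).

The purpose of this paper is to determine when Toint's algorithm has only second-order critical limit points *as it stands*, assuming that it does not halt at an exactly critical point. For Newton models that are minimized exactly, and functions bounded below with a bounded $\nu$-Hölder Hessian, this is guaranteed if and only if

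$$\frac{2}{2+\nu}\le\beta<1. \tag{1.1}$$

Sufficiency also holds for inexact steps that exploit negative curvature. The upper bound makes the gradient grow near a saddle point, and the lower bound prevents $\delta$ from collapsing elsewhere. Below this range we identify, for the same Newton method, the critical rate at which $\delta$ must be enlarged. To our knowledge, neither the range (1.1) nor the dependence of this rate on $\beta$ has been published before.

Section 2 describes the algorithm and the assumptions. Section 3 proves convergence, Section 4 shows that the results are sharp, and Section 5 discusses them.

## 2 Nonlinear stepsize control

We consider the minimization over $\mathbb R^n$ of a function $f$ which is bounded below. Norms are Euclidean, $g_k=\nabla f(x_k)$, and a subscript $k$ on a function denotes its value at $x_k$. At iteration $k$, a model $m_k$ with Hessian $H_k$ and $m_k(x_k)=f(x_k)$ is used to compute a step $s_k$. We write

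$$p_k=m_k(x_k)-m_k(x_k+s_k),\qquad d_k=\delta_k^\alpha,\qquad \Delta_k=d_k\chi_k^\beta,$$

where $\alpha\in(0,1]$ and $\beta\in[0,1]$. Our first four assumptions are those of Toint (2013), without his boundedness requirements on $\omega$ and $\chi$.

**A.1** The function $\omega$ is continuous and nonnegative, and so are $\phi,\psi,\chi$ on the set where $\omega>0$. The function $\pi=\min[\omega,\phi,\psi,\chi]$, defined as zero where $\omega=0$, vanishes only at first-order critical points.

**A.2** There are constants $\kappa_{\rm C}\in(0,1)$ and $\kappa_{\rm H}\ge1$ such that $1+\|H_k\|\le\kappa_{\rm H}$ and

$$p_k\ge\kappa_{\rm C}\psi_k\min\left[\frac{\phi_k}{1+\|H_k\|},\Delta_k\right].$$

**A.3** There are constants $\kappa_{\rm s}\ge1$ and $\kappa_\delta>0$ such that $\|s_k\|\le\kappa_{\rm s}\Delta_k$ whenever $\delta_k\le\kappa_\delta\chi_k$.

**A.4** There is a constant $\kappa_m$ such that $f(x_k+s_k)-m_k(x_k+s_k)\le\kappa_m\|s_k\|^2$.

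> **Algorithm 2.1: Nonlinear stepsize control (Toint, 2013)**
>
> **Step 0: Initialization.** Select $x_0$, $\delta_0>0$, $0<\gamma_1<\gamma_2<1$ and $0<\eta_1\le\eta_2<1$, and let $k=0$.
>
> **Step 1: Step computation.** Stop if $\pi_k=0$. Otherwise compute $m_k$ and $s_k$ satisfying A.2–A.4.
>
> **Step 2: Step acceptance.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/p_k$. The next iterate is $x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_k$ if not.
>
> **Step 3: Parameter update.** Select
> $$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\infty)&\text{if }\rho_k\ge\eta_2,\end{cases}\tag{2.1}$$
> and return to Step 1 with $k+1$ in place of $k$.

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. The set of successful iterations is denoted by $\mathcal S$. Note that $d_{k+1}\ge\gamma_1d_k$ for all $k$. **We only consider infinite runs**, so that $\pi_k>0$ for all $k$.

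For the second-order theory, let

$$\tau(x)=\max[0,-\lambda_{\min}(\nabla^2f(x))],\qquad r_k=\max[\Delta_k,\|s_k\|].$$

A point is second-order critical if both $\nabla f$ and $\tau$ vanish there. We need the following additional conditions.

**A.5** The Hessian of $f$ exists and is bounded and uniformly continuous. Moreover $\omega=1$ and $\phi=\psi=\chi=\|\nabla f\|$.

**A.6** For each $\epsilon>0$ there is $t_\epsilon>0$ such that $f(x_k+s_k)-m_k(x_k+s_k)\le\epsilon\|s_k\|^2$ for all large $k$ with $\|s_k\|\le t_\epsilon$.

**A.7** For each $\epsilon>0$ there is $\kappa_\epsilon>0$ such that $p_k\ge\kappa_\epsilon\min[1,r_k]^2$ for all large $k$ with $\tau_k\ge\epsilon$.

**A.8** We have $\|s_k\|\le\kappa_{\rm s}\Delta_k+\kappa_{\rm r}\delta_k$ for some $\kappa_{\rm r}\ge0$, with $\kappa_{\rm r}=0$ if $\beta=1$.

We say that the method is of *trust-region type* if $\kappa_{\rm r}=0$, and that the models are *$\nu$-accurate* ($\nu\ge0$) if, for some $L$,

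$$f(x_k+s_k)-m_k(x_k+s_k)\le L\|s_k\|^{2+\nu}. \tag{2.2}$$

Given A.5, the remaining conditions hold in the standard situations.

- In the *exact Newton method*, $m_k$ is the second-order Taylor model and $s_k$ is a global minimizer subject to $\|s\|\le\Delta_k$. By Moré and Sorensen (1983), a feasible step is such a minimizer if and only if, for some $\lambda_k\ge0$,
$$(H_k+\lambda_kI)s_k=-g_k,\qquad H_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0. \tag{2.3}$$
It is unique if $H_k+\lambda_kI\succ0$. It follows that
$$p_k\ge\tfrac12\lambda_k\Delta_k^2\ge\tfrac12\tau_k\Delta_k^2, \tag{2.4}$$
which gives A.7. The Cauchy decrease gives A.2, and Taylor's theorem gives A.4 and A.6. The method is of trust-region type, and its models are $\nu$-accurate if $\nabla^2f$ is $\nu$-Hölder continuous.

- *Inexact trust-region methods* with quadratic models satisfy the assumptions if $H_k-\nabla^2f(x_k)\to0$ and if $p_k$ is at least a fixed fraction of both the Cauchy decrease and $\max[0,-\lambda_{\min}(H_k)]\Delta_k^2$.

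- In *cubic regularization* with exact Hessians, $s_k$ globally minimizes the Taylor model plus $\|s\|^3/(3\delta_k)$, and $\alpha=\beta=\frac12$. Toint (2013) verifies A.2–A.4. The bound $\|s_k\|\le3\max[\kappa_{\rm H}\delta_k,\Delta_k]$ of Cartis et al. (2011) gives A.8, and A.6 is clear. The first two relations of (2.3) hold with $\lambda_k=\|s_k\|/\delta_k$. If $\tau_k\ge\epsilon$, they imply that $p_k\ge\epsilon\|s_k\|^2/6$ and $\Delta_k^2=\delta_k\|g_k\|\le(1+\kappa_{\rm H}/\epsilon)\|s_k\|^2$, whence A.7.

The update (2.1) never forces $\delta_k$ to increase. To measure how much increase is needed outside the range (1.1), we use an optional rule with constants $a\ge0$, $\kappa_{\rm E}\in(0,1]$ and $d_{\max}\in(0,\infty]$.

**E($a$)** If $\rho_k\ge\eta_2$ and $d_k<d_{\max}$, then $d_{k+1}\ge\left(1+\kappa_{\rm E}\min[1,d_k]^a\right)d_k$.

Thus E(0) is the usual geometric enlargement, and the rule weakens as $a$ grows. For $\nu\in(0,1]$ and $\beta<2/(2+\nu)$, we define

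$$q=(1+\nu)\beta,\qquad e=1-(1+\tfrac12\nu)\beta>0,\qquad a_*=\max\left[1,\frac{\nu\beta}{2-(2+\nu)\beta}\right]. \tag{2.5}$$

Observe that $a_*=1$ if $q\le1$, and $a_*=1+(q-1)/e$ if $q\ge1$.

## 3 Global convergence to second-order critical points

We begin with the first-order result. It contains Toint's conclusion on limit points, without requiring that $\chi$ be bounded or that $\{\omega_k\}$ be monotone. The proof is a variant of the classical one (Conn et al., 2000, Section 6.4).

**Theorem 3.1** *Under A.1–A.4, all limit points of $\{x_k\}$ are first-order critical. If $\pi$ is uniformly continuous, then also $\pi_k\to0$.*

**Proof.** The function $\pi$ is continuous, because $0\le\pi\le\omega$. Fix $\epsilon>0$. At a successful iteration with $\pi_k\ge\epsilon$,

$$f(x_k)-f(x_{k+1})\ge\eta_1\kappa_{\rm C}\epsilon\min[\epsilon/\kappa_{\rm H},\Delta_k]. \tag{3.1}$$

The left-hand side tends to zero. For large $k$ of this kind, the minimum is therefore $\Delta_k$, and $\delta_k\le(\Delta_k/\epsilon^\beta)^{1/\alpha}\le\kappa_\delta\epsilon$. By A.3, for all large $k$ with $\pi_k\ge\epsilon$, successful or not,

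$$\|x_{k+1}-x_k\|\le\frac{\kappa_{\rm s}}{\eta_1\kappa_{\rm C}\epsilon}[f(x_k)-f(x_{k+1})]. \tag{3.2}$$

Suppose that $\pi_k\ge\epsilon$ for all large $k$. By (3.2), the iterates converge to a point where $\pi\ge\epsilon$, so $\{\chi_k\}$ is bounded. If $k$ is large and $\delta_k$ is below a fixed threshold, A.2–A.4 then give

$$1-\rho_k\le\frac{\kappa_m\kappa_{\rm s}^2\Delta_k}{\kappa_{\rm C}\epsilon}\le1-\eta_2 .$$

Hence $\delta_k$ and $\Delta_k$ are bounded away from zero, and $\mathcal S$ is finite by (3.1). But then $\delta_k\to0$, a contradiction. Thus $\liminf\pi_k=0$.

Now suppose that $\pi_k\ge2\epsilon$ along a subsequence, and let $\ell(k)$ be the first index after $k$ with $\pi_{\ell(k)}<\epsilon$. Summing (3.2) shows that $\|x_{\ell(k)}-x_k\|\to0$ along the subsequence, whereas $\pi_k-\pi_{\ell(k)}>\epsilon$. This is impossible if the subsequence of iterates converges, or if $\pi$ is uniformly continuous. □

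For the rest of this section we assume A.1–A.8. Theorem 3.1 then gives

$$g_k\ne0\ \text{ for all }k\qquad\text{and}\qquad g_k\to0. \tag{3.3}$$

Since the gradients are bounded and $\alpha\le1$, A.8 provides a constant $\kappa_1$ such that

$$r_k\le\kappa_1d_k\quad\text{whenever}\quad d_k\le1. \tag{3.4}$$

Our key observation is that, in the presence of negative curvature, a successful step cannot have a small gradient at both ends.

**Lemma 3.2** *For each $\epsilon>0$ there are $\theta,\bar r>0$ and $k_\epsilon$ with the following property. An iteration $k\ge k_\epsilon$ with $\tau_k\ge\epsilon$ is very successful if $r_k\le\bar r$, and unsuccessful otherwise. In the first case,*

$$\|g_k\|+\|g_{k+1}\|\ge\theta r_k. \tag{3.5}$$

**Proof.** Let $\theta=\eta_1\kappa_\epsilon$. Choose $\bar r\le1$ so small that A.6 applies with the factor $(1-\eta_2)\kappa_\epsilon$ to steps of norm at most $\bar r$, and that $\|\nabla^2f(x)-\nabla^2f(y)\|\le2\theta$ for $\|x-y\|\le\bar r$.

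Let $k$ be large with $\tau_k\ge\epsilon$. If $r_k\le\bar r$, A.6 and A.7 give $1-\rho_k\le1-\eta_2$. If $r_k>\bar r$, a success would reduce $f$ by at least $\theta\bar r^2$, which can happen only finitely often.

Finally, at a successful iteration, the trapezoidal rule reads

$$f(x_k)-f(x_{k+1})=-\tfrac12\langle g_k+g_{k+1},s_k\rangle+\int_0^1(t-\tfrac12)\langle s_k,[\nabla^2f(x_k+ts_k)-\nabla^2f(x_k)]s_k\rangle\,dt .$$

The left-hand side is at least $\theta r_k^2$ and the integral is at most $\frac12\theta r_k^2$. This yields (3.5). □

If the radius is large relative to the gradient, the gradient must therefore grow, and its growth bounds the distance travelled.

**Lemma 3.3** *In the notation of Lemma 3.2, suppose that $k_\epsilon\le k_1\le k_2\le\infty$, with $k_1$ finite, and that*

$$\tau_k\ge\epsilon\quad\text{and}\quad\theta\Delta_k\ge3\|g_k\|\qquad(k_1\le k<k_2).$$

*Then $k_2$ is finite and $\|x_{k_2}-x_{k_1}\|\le3\|g_{k_2}\|/\theta$.*

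**Proof.** For successful $k$ in this range, (3.5) gives $\|g_{k+1}\|-\|g_k\|\ge\theta r_k-2\|g_k\|\ge\theta r_k/3$. Hence, for every $k$ in the range,

$$\|x_{k+1}-x_k\|\le\frac3\theta\left(\|g_{k+1}\|-\|g_k\|\right).$$

In particular $\|g_k\|$ is nondecreasing there, so $k_2<\infty$ by (3.3). The bound follows by summation. □

**Theorem 3.4** *Under A.1–A.8 with $\beta<1$, we have $\liminf\tau_k=0$. If the iterates are bounded, at least one limit point is second-order critical.*

**Proof.** Suppose that $\tau_k\ge\epsilon$ for all large $k$. By Lemma 3.2 and (3.4), every late iteration with $d_k\le\min[1,\bar r/\kappa_1]$ is very successful, so $\inf d_k>0$. Then $\Delta_k/\|g_k\|=d_k\|g_k\|^{\beta-1}\to\infty$, and the hypotheses of Lemma 3.3 hold with $k_2=\infty$. This is a contradiction. The last statement follows from (3.3). □

To deal with all limit points, we must control the value of $d_k$ with which the iterates enter a region of negative curvature.

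**Lemma 3.5** *Suppose that the method is of trust-region type, that the models are $\nu$-accurate and that $(2+\nu)\beta\ge2$. Then $\inf\delta_k>0$ and $\sum_{k\in\mathcal S}\|g_k\|^2<\infty$.*

**Proof.** The gradients are bounded and $\beta\le1$, so A.2 gives $p_k\ge c\min[1,d_k]\|g_k\|^2$ for some $c>0$. By (2.2), for some constant $C$,

$$f(x_k+s_k)-m_k(x_k+s_k)\le L\kappa_{\rm s}^{2+\nu}d_k^{2+\nu}\|g_k\|^{(2+\nu)\beta}\le Cd_k^{2+\nu}\|g_k\|^2 .$$

Thus $1-\rho_k\le(C/c)d_k^{1+\nu}$ when $d_k\le1$, and every iteration with $d_k$ below a fixed threshold is very successful. Hence $\inf d_k>0$. Each successful iteration then reduces $f$ by at least a fixed multiple of $\|g_k\|^2$. □

For smaller $\beta$, the parameter may collapse, and what matters is how far the iterates move while it recovers. A *climb below $\bar d$* is a set of consecutive very successful iterations at which $d_k<\bar d$. Its *length* is the sum of the norms of its steps.

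**Lemma 3.6** *Suppose that E($a$) holds, and that either*

1. *$a<1$, or*
2. *the exact Newton method is used, $\nabla^2f$ is $\nu$-Hölder continuous, $\beta<2/(2+\nu)$ and $a<a_*$.*

*Then, for each $R>0$ and all sufficiently small $\bar d$, every climb below $\bar d$ is finite and has length at most $R$.*

**Proof.** Let $\bar d\le\min[\gamma_1,d_{\max},d_0]$. The constants $C$ below are independent of $\bar d$ and of the climb. By E($a$), at most $2d^{-a}/\kappa_{\rm E}$ iterations of a climb have $d_k\in[d,2d)$, for any $d\le1$. So the climb is finite. If it starts at iteration $j$, summation over the ranges $d=2^id_j$ gives

$$\sum d_k\le C\bar d^{\,1-a}\quad(a<1),\qquad\sum d_k\le Cd_j^{1-a}\quad(a>1). \tag{3.6}$$

Together with (3.4), this settles the first case.

In the second case we may assume that $a_*>1$, so $q>1$. Weakening the rule if necessary, we may also assume that $1<a<a_*$. Extend the climb backwards as far as possible, and call its indices $i+1,\dots,m$. Since $\bar d\le d_0$, we have $i\ge0$, and iteration $i$ is not very successful. Moreover $\gamma_1d_i\le d_{i+1}<\bar d$, and $\Delta_i\le1$ if $\bar d$ is small. Put $b=d_i^{1/e}$.

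From $\rho_i<\eta_2$ and (2.2) we obtain $p_i\le C\Delta_i^{2+\nu}$. Then A.2 gives $\|g_i\|\le C\Delta_i^{1+\nu/2}$, so that $\Delta_i=d_i\|g_i\|^\beta\le Cd_i\Delta_i^{1-e}$. Using also (2.4), we find

$$\Delta_i\le Cb,\qquad\tau_i\le Cb^\nu. \tag{3.7}$$

At any successful iteration, (2.3) and the Hölder condition imply that

$$\|g_{k+1}\|\le\lambda_k\|s_k\|+C\|s_k\|^{1+\nu},\qquad\lambda_k\|s_k\|\le\|g_k\|+\tau_k\|s_k\|. \tag{3.8}$$

The second inequality follows by taking the inner product of the first equation of (2.3) with $s_k$.

Let $l\in\{i,i+1\}$ be the first successful index not less than $i$. Then $x_l=x_i$, $\gamma_1\Delta_i\le\Delta_l\le\Delta_i$ and $p_l\le p_i$. By (2.4), $\lambda_l\|s_l\|\le2p_l/\Delta_l\le Cb^{1+\nu}$, and hence $\|g_{l+1}\|\le Cb^{1+\nu}$. Define

$$\sigma_k=b+\sum_{j=l}^{k-1}\|s_j\|\qquad(l<k\le m+1),$$

so that $\sigma_{l+1}\le Cb$. By (3.7) and the Hölder condition, $\tau_k\le C\sigma_k^\nu$. Thus (3.8) gives $\|g_{k+1}\|\le\|g_k\|+C\sigma_{k+1}^\nu\|s_k\|$ for $l<k\le m$, and summation yields $\|g_k\|\le C\sigma_k^{1+\nu}$. Consequently $\sigma_{k+1}-\sigma_k\le Cd_k\sigma_k^q$, and

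$$\sigma_k^{1-q}-\sigma_{k+1}^{1-q}\le(q-1)\sigma_k^{-q}(\sigma_{k+1}-\sigma_k)\le Cd_k .$$

Summing and using (3.6), we deduce that

$$\sigma_{l+1}^{1-q}-\sigma_{m+1}^{1-q}\le Cb^{-e(a-1)}.$$

Since $e(a-1)<q-1$, the right-hand side is at most $\frac12\sigma_{l+1}^{1-q}$ when $\bar d$, and hence $b$, is small. Therefore $\sigma_{m+1}\le Cb\le C\bar d^{\,1/e}$. □

We can now prove our main result.

**Theorem 3.7** *Consider an infinite run of Algorithm 2.1 under A.1–A.8. Then*

$$\lim_{k\to\infty}\max[\|g_k\|,\tau_k]=0,$$

*and all limit points of $\{x_k\}$ are second-order critical, in each of the following cases.*

1. *The method is of trust-region type, the models are $\nu$-accurate and $2/(2+\nu)\le\beta<1$. More generally, $\beta<1$ and $\inf\delta_k>0$.*
2. *$\beta<1$ and E($a$) holds with $a<1$.*
3. *The exact Newton method is used, $\nabla^2f$ is $\nu$-Hölder continuous, $\beta<2/(2+\nu)$ and E($a$) holds with $a<a_*$.*
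4. *$\beta=1$ and E($a$) holds for some $a$, with $d_{\max}=\infty$.*

**Proof.** In view of (3.3), it suffices to show that $\tau_k\to0$. Suppose that $\tau_k\ge2\epsilon$ infinitely often. Take $\theta$ and $\bar r$ from Lemma 3.2, and choose $R>0$ such that $|\tau(x)-\tau(y)|\le\epsilon$ whenever $\|x-y\|\le2R$. We claim that there is $\bar d>0$ such that, for all large $k$:

- (a) iteration $k$ is very successful if $\tau_k\ge\epsilon$ and $d_k<\bar d$;
- (b) $\theta\Delta_k\ge3\|g_k\|$ if $d_k\ge\gamma_1\bar d$;
- (c) any climb below $\bar d$ starting at $k$ is finite and has length at most $R$.

In cases 1–3, any sufficiently small $\bar d$ will do. Indeed, (a) follows from Lemma 3.2 and (3.4), and (b) holds because $\|g_k\|^{\beta-1}\to\infty$. In case 1, $\inf d_k>0$ by Lemma 3.5 or by assumption, so there are no climbs below a small $\bar d$. In cases 2 and 3, (c) is Lemma 3.6.

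In case 4, take $\bar d=3/(\gamma_1\theta)$, which gives (b). When $d_k<\bar d$ we have $r_k\le\kappa_{\rm s}\bar d\|g_k\|\to0$, which gives (a). By A.4, Lemma 3.5 applies with $\nu=0$, so $\inf d_k>0$. Rule E($a$) then bounds the number of iterations in a climb below $\bar d$. As their steps tend to zero, (c) follows.

Now choose a large $k_0$ with $\tau_{k_0}\ge2\epsilon$ and $3\|g_k\|/\theta\le R$ for all $k\ge k_0$. Let $k_2\le\infty$ be the first index after $k_0$ with $\tau_{k_2}<\epsilon$. Let $k_1$ be the first index in $[k_0,k_2)$ with $d_{k_1}\ge\bar d$, or $k_1=k_2$ if there is none.

By (a), the iterations in $[k_0,k_1)$ form a possibly empty climb. By (c), $k_1$ is finite and $\|x_{k_1}-x_{k_0}\|\le R$. For $k_1\le k<k_2$, (a) and (2.1) show by induction that $d_k\ge\gamma_1\bar d$. So (b) and Lemma 3.3 imply that $k_2$ is finite and $\|x_{k_2}-x_{k_1}\|\le R$. Thus $\|x_{k_2}-x_{k_0}\|\le2R$ and $\tau_{k_2}\ge\epsilon$, which contradicts the definition of $k_2$. □

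In cases 2 and 4, the proof uses E($a$) only at iterations with $\tau_k>0$. Exact Newton steps then lie on the trust-region boundary, so rules that enlarge $\delta_k$ only after long steps are covered. For cubic regularization with an $L$-Lipschitz Hessian, every iteration with $\delta_k\le2/L$ is very successful, and case 1 recovers the known conclusion of Cartis et al. (2011).

## 4 Sharpness of the conditions

The case $\beta=1$ is elementary. Let $f$ be smooth, compactly supported and equal to $\frac12\mu(t^2-z^2)$ on a neighbourhood of the unit disc, with $\mu=1/(4d_0)$. Apply the exact Newton method from $(1,0)$, keeping $\delta_k=\delta_0$. At $(t,0)$ the radius is $t/4$, and (2.3) holds for $s_k=(-t/4,0)$ and $\lambda_k=3\mu$. Hence $\rho_k=1$ and

$$x_k=\left((3/4)^k,0\right), \tag{4.1}$$

which converges to a saddle point. This run obeys E($a$) if $d_{\max}\le d_0$, so case 4 of Theorem 3.7 needs $d_{\max}=\infty$.

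For $\beta<1$, Theorem 3.4 excludes convergence to a saddle point with negative curvature, and a more elaborate example is needed.

**Theorem 4.1** *Let $\nu\in(0,1]$ and $0\le\beta<2/(2+\nu)$. Suppose that $a>a_*$, or that $a=1$ and $q<1$. Let $\alpha$, $\delta_0$ and the constants of Algorithm 2.1 be arbitrary. Then there are a compactly supported $f:\mathbb R^4\to\mathbb R$ with $\nu$-Hölder Hessian, of class $C^\infty$ if $\nu=1$, and an infinite run of the exact Newton method such that*

1. *the run obeys (2.1), and E($a$) for every $\kappa_{\rm E}$ and $d_{\max}$;*
2. *the iterates are bounded and have a limit point at which $\nabla^2f$ has the eigenvalue $-1$;*
3. *$\sum_{k\in\mathcal S}\|g_k\|^p=\infty$ for every $p>0$.*

**Proof.** The run consists of infinitely many stages. In each, $\delta_k$ first collapses at a nearly degenerate point. The iterates then cross a region of negative curvature in tiny steps, and finally return in two long steps.

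*The local problem.* Let $P(t)=t|t|^{1+\nu}/(2+\nu)$, which is $t^3/3$ if $\nu=1$. For $b\in(0,1]$, define

$$\Phi_b(t,w,u)=-P(t)-b^{1+\nu}t+P(w)-b^{1+\nu}w+\tfrac12u^2 .$$

For $w>0$, Newton's iteration in the second variable is the map

$$n_b(w)=\frac{\nu w+b^{1+\nu}w^{-\nu}}{1+\nu}.$$

Fix $\xi\in(0,1)$ so small that $N=n_1(\xi)$ satisfies $P(N)-N>4$. The map $n_b$ is convex with minimum $n_b(b)=b$. Moreover $n_b(\xi b)=Nb$, and $n_b(w)\le w$ for $w\ge b$. Hence

$$n_b([\xi b,Nb])\subseteq[b,Nb]. \tag{4.2}$$

At the point $(-b,\xi b,b^{1+\nu/2})$, the Hessian of $\Phi_b$ is positive definite and $\Phi_b\le2b^{2+\nu}$. The Newton step from this point has norm at most $(N+3)b$ and leads to $(\frac{1-\nu}{1+\nu}b,Nb,0)$, where $\Phi_b\ge(P(N)-N-2)b^{2+\nu}$. *This Newton step therefore increases $\Phi_b$.*

*The objective function.* Write $x=(t,w,y,z)$ and choose $C^\infty$ functions as follows:

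- $\zeta$ equals 1 on $[-1,1]$ and has support in $(-2,2)$;
- $\zeta_1$ and $\zeta_2$ equal 1 on $[-1,5]$ and $[6,8]$ respectively, and have disjoint compact supports;
- $\zeta_0$ has compact support in $\mathbb R^4$ and equals 1 on the ball $\|x\|\le20$;
- $A:\mathbb R\to[-1,1]$ equals 1 outside $(1,3)$, and $A(2)=-1$.

For $j\ge1$, put $h_j=4^{-j}$, $\mu_j=200^{-j^2}$, $u=y-4h_j$ and

$$F_j=\mu_j\,\zeta(u/h_j)\Big[\zeta_1(t)\big(200+\Phi_{b_j}(t,w,u)\big)+\zeta_2(t)\big(20-\langle v_j,(t-7,w,u)\rangle\big)\Big].$$

The numbers $b_j\in(0,1]$ and the unit vectors $v_j\in\mathbb R^3$ are specified below. Set

$$f(x)=\zeta_0(x)\Big[\tfrac12A(t)z^2+\sum_{j\ge1}F_j(t,w,y)\Big].$$

The $F_j$ have disjoint supports. On the support of $\zeta_0$, the $C^{2,\nu}$ norm of $F_j$ is $O(\mu_jh_j^{-3})$. If $\nu=1$, its $C^m$ norm is $O(\mu_jh_j^{-m})$ for every $m$. These bounds are summable, so $f$ has the stated smoothness, with bounds independent of the $b_j$ and $v_j$.

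Stage $j$ starts at the point $X_j$ with $(t,w,u,z)=(-b_j,\xi b_j,b_j^{1+\nu/2},0)$, with whatever value of $\delta$ it inherits. We take $x_0=X_1$. Unless otherwise stated, we set

- $\delta_{k+1}=\gamma_2\delta_k$ after an unsuccessful iteration,
- $d_{k+1}=(1+\min[1,d_k]^a)d_k$ after a very successful one,
- $\delta_{k+1}=\delta_k$ otherwise.

We now fix $j$ and write $b=b_j$ and $\mu=\mu_j$. The constants $c,C>0$ below may depend on $j$, but not on $b$, on the $v_i$ or on the inherited value of $\delta$. Let

$$d^\circ=(N+3)\mu^{-\beta}b^e,\qquad D=d^\circ\log(1/b).$$

We choose $b$ so small that $Nb\le h_j/100$ and $d^\circ\le D\le\mu^j/2$, and that the two further requirements below are met. Define

$$T=\{x:\ -b\le t\le4.01,\ \ \xi b\le w\le Nb,\ \ 0\le u\le b,\ \ z=0\}.$$

Near $T$ we have $f=\mu(200+\Phi_b)+\frac12A(t)z^2$. On $T$, the Hessian is diagonal and $\mu b^{1+\nu}\le\|\nabla f\|\le18\mu<1$. For $x_k\in T$ and $\ell=\lambda_k/\mu$, (2.3) shows that the step satisfies

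$$s_t=\frac{|t|^{1+\nu}+b^{1+\nu}}{\ell-P''(t)},\quad s_w=\frac{b^{1+\nu}-w^{1+\nu}}{\ell+P''(w)},\quad s_u=\frac{-u}{1+\ell},\quad(A(t)+\lambda_k)s_z=0, \tag{4.3}$$

with positive denominators. Thus $s_t>0$, $u+s_u\in[0,u]$, and $w+s_w$ lies between $w$ and $n_b(w)$. By (4.2), the bounds on $w$ and $u$ that define $T$ also hold at the trial point.

*The collapse.* At $X_j$, the trial point is the Newton point as long as the radius allows it, and that point is rejected. After finitely many such iterations (possibly none), we reach an index $k_0$ with $x_{k_0}=X_j$ and $\Delta_{k_0}\le(N+3)b$. Since $\|g_{k_0}\|\ge\mu b^{1+\nu/2}$, we have $d_{k_0}\le d^\circ$.

*The crossing.* We show by induction that $x_k\in T$ and $d_k\le D$ from $k_0$ up to and including the first index at which $t_k\ge4$. Suppose this holds up to $k$, and that $t_k<4$. Then $\Delta_k\le D$.

If $t_k\notin(1,3)$, then $A(t_k)=1$ and $s_z=0$. If $t_k\in(1,3)$, then (4.3) gives $\ell\ge1/s_t\ge1/D$, so $\lambda_k\ge2$ and again $s_z=0$. Hence $x_{k+1}\in T$.

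To bound $d_{k+1}$, we measure progress by $\sigma=t-u+3b$. On $T$,

$$\max[|t|,b]\le\sigma\le4\max[|t|,b].$$

Therefore $|t|^{1+\nu}+b^{1+\nu}\ge\sigma^{1+\nu}/16$ and $|P''(t)|\le2\sigma^\nu$, and also $\Delta_k\ge c\,d_k\sigma_k^q$.

If $\ell\le\sigma_k^\nu$, then $s_t\ge\sigma_k/48$. Otherwise the step lies on the boundary, $s_t\ge b^{1+\nu}/(3\ell)$ and $|s_w|\le N^2b^{1+\nu}/\ell\le3N^2s_t$. In that case $\Delta_k\le(1+3N^2)(s_t-s_u)$. In both cases, a successful iteration satisfies

$$\sigma_{k+1}-\sigma_k=s_t-s_u\ge c\min[\sigma_k,d_k\sigma_k^q]. \tag{4.4}$$

Consider the successful iterations $i\in[k_0,k]$ with $\sigma_i\in[\bar\sigma,2\bar\sigma)$, for some $\bar\sigma>0$. All but the last of them also end in this interval, so the sum of $\min[\bar\sigma^{1-q},d_i]$ over these is at most $\bar\sigma^{1-q}/c$. At most $1/c$ of them have $d_i\ge\bar\sigma^{1-q}$. The sum of all the $d_i$ concerned is thus at most $(1+1/c)D+\bar\sigma^{1-q}/c$. Adding over $\bar\sigma=b,2b,4b,\dots$ with $\bar\sigma\le5$, and noting that $D\log(1/b)\to0$ as $b\to0$, we get

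$$\sum_{i\in\mathcal S,\ k_0\le i\le k}d_i\le\begin{cases}C&\text{if }q<1,\\ Cb^{1-q}\log(1/b)&\text{if }q\ge1.\end{cases} \tag{4.5}$$

Since $a\ge1$, the update rule gives

$$d_{k+1}\le d^\circ\exp\Big(D^{a-1}\sum_{i\in\mathcal S,\ k_0\le i\le k}d_i\Big).$$

The exponent is bounded independently of $b$ and $k$. This is clear from (4.5) if $q<1$. If $q\ge1$, it follows from $e(a-1)>q-1$. So $d_{k+1}\le Cd^\circ$, and our first further requirement, $\log(1/b)\ge C$, completes the induction.

The iterates cannot remain in $T$ forever, by Theorem 3.1, so some iteration leads to $t\ge4$. At that iteration $\|g_k\|\ge\mu$, and A.2 and (2.2) give $1-\rho_k\le CD^{1+\nu}$. Our second further requirement is that this bound be at most $1-\eta_2$. The iteration is then very successful.

*The return.* We may therefore raise $d$ so that the next radius equals 3, which at least doubles $d$. At the current point $t\in[4,4.01]$, so $\ell>P''(t)>0$ and the step has norm 3. Also $s_z=0$, $|s_w|\le Nb$ and $|s_u|\le b$. The trial point $Y_j$ thus has $t\in[6.9,7.1]$ and $z=0$, with $w$ and $u$ as in $T$.

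Near $Y_j$, $f=\mu(20-\langle v_j,(t-7,w,u)\rangle)+\frac12z^2$, so $19\mu\le f(Y_j)\le21\mu$. The current value of $f$ exceeds $160\mu$, and the predicted decrease is at most $3\cdot18\mu+\frac92\cdot9\mu<100\mu$. This iteration is very successful, whatever $v_j$ is.

The point $Y_j$ does not depend on $v_j,v_{j+1},\dots$, and all the $b_i$ can be fixed in advance. We may therefore define $v_j$ by

$$X_{j+1}-Y_j=R_j(v_j,0),\qquad R_j=\|X_{j+1}-Y_j\|\in[6,8].$$

At $Y_j$, the gradient is $-\mu(v_j,0)$ and the Hessian is $\mathrm{diag}(0,0,0,1)$. We set $d=R_j\mu^{-\beta}$, which again at least doubles $d$, since its previous value was at most $3\mu^{-\beta}$. The radius is then $R_j$, and (2.3) shows that the trial point is $X_{j+1}$. The predicted decrease is at most $8\mu$, while $f(X_{j+1})\le201\mu_{j+1}\le\mu$. This iteration is also very successful, and stage $j+1$ begins.

*Conclusion.* The run is infinite and bounded, and its updates satisfy item 1. During the crossing of stage $j$, steps have norm at most $\mu_j^j$, while $|w|\le h_j$, $|y|\le5h_j$ and $z=0$. Hence $(2,0,0,0)$ is a limit point. The Hessian there has the eigenvalue $A(2)=-1$, with the $z$-axis as eigendirection.

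Finally, stage $j$ contains at least $\mu_j^{-j}$ successful iterations with $t_k\in[1,4)$, and $\|g_k\|\ge\mu_j$ at each of them. This proves item 3. □

Combining case 1 of Theorem 3.7, the example (4.1) and Theorem 4.1 (with any $a>a_*$), we obtain the announced characterization.

**Corollary 4.2** *Let $\alpha,\nu\in(0,1]$ and $\beta\in[0,1]$, and consider the exact Newton method with the update (2.1). The following are equivalent.*

1. *For every function that is bounded below and has a bounded $\nu$-Hölder Hessian, all limit points of every infinite run are second-order critical.*
2. *$2/(2+\nu)\le\beta<1$.*

## 5 Discussion

We have strengthened the conclusion of Toint's theorem from first-order to second-order criticality without altering the radius, and have determined the exponents for which this is possible. For infinite runs of the exact Newton method, on functions bounded below with a bounded Lipschitz continuous Hessian, the results are as follows.

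| Exponent | Are all limit points guaranteed to be second-order critical? |
|---|---|
| $0\le\beta<\frac12$ | Under E($a$), if and only if $a<1$ |
| $\frac12\le\beta<\frac23$ | Under E($a$), yes if $a<\beta/(2-3\beta)$ and no if $a>\beta/(2-3\beta)$ |
| $\frac23\le\beta<1$ | Yes, with no enlargement at all |
| $\beta=1$ | Under E($a$), if and only if $d_{\max}=\infty$ |

In particular, the hybrid method with $\alpha=\beta=\frac12$ suggested by Toint (2013) needs an enlargement rule for this guarantee, whereas the choice $\beta=\frac23$ does not.

The lower threshold also has a first-order meaning. By Lemma 3.5 and Theorem 4.1, the gradients at successful iterations are square-summable when $\beta\ge2/(2+\nu)$, and may fail to be summable to any power when $\beta$ is smaller. Square-summability for $\beta=1$ is known (Rieussec and Bastin, 2026a, Proposition 3.2).

Some limitations should be noted. A run that lands exactly on a saddle point stops there, and only a modification of the algorithm can prevent this. Our results are asymptotic and provide no second-order complexity bound. The run of Theorem 4.1 uses the freedom in (2.1) to increase $\delta_k$ sharply twice per stage, and we have not shown that the same failure occurs when increases are bounded. Finally, the borderline case $a=a_*$ remains undecided for $1/(1+\nu)\le\beta<2/(2+\nu)$.

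## References

C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. *Mathematical Programming*, **127**(2), 245–295, 2011.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

F. E. Curtis, Z. Lubberts, and D. P. Robinson. Concise complexity analyses for trust region methods. *Optimization Letters*, **12**(8), 1713–1724, 2018.

Y. Diouane, M. L. Habiboullah, and D. Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. Cahier du GERAD G-2024-43, 2024.

J. Fan and Y. Yuan. A new trust region algorithm with trust region radius converging to zero. In *Proceedings of the 5th International Conference on Optimization: Techniques and Applications*, pp. 786–794, Hong Kong, 2001.

G. N. Grapiglia, J. Yuan, and Y. Yuan. On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. *Mathematical Programming*, **152**, 491–520, 2015.

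G. N. Grapiglia, J. Yuan, and Y. Yuan. Nonlinear stepsize control algorithms: complexity bounds for first- and second-order optimality. *Journal of Optimization Theory and Applications*, **171**(3), 980–997, 2016.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, **4**(3), 553–572, 1983.

J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026a.

J. Rieussec and F. Bastin. A numerical study of radius update rules in trust-region algorithms. arXiv:2610.26134, 2026b.

G. A. Shultz, R. B. Schnabel, and R. H. Byrd. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. *SIAM Journal on Numerical Analysis*, **22**(1), 47–67, 1985.

Ph. L. Toint. Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. *Optimization Methods and Software*, **28**(1), 82–95, 2013.
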